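# Sharp risk bounds for random-projection ensemble classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-projection ensemble classifier of Cannings and Samworth (2017) keeps the best low-dimensional projection from each of several random groups and takes a vote. Its main risk bound assumes that a random projection is nearly optimal with some unspecified probability, through which the ambient dimension may enter. We remove this assumption. The price of using finitely many projections is an explicit determinantal function of the scales of the uninformative features. Under a geometric margin condition it has a bound free of the ambient dimension, and we show that its order is exact for every profile of scales. With a held-out voting threshold, our bound has leading constant one and gives fast rates under low noise. With a histogram base classifier, the ensemble attains the minimax excess risk over a nonparametric class, up to a constant factor, for all sample sizes and ambient dimensions.

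## 1. Introduction

In binary classification we observe $n$ labelled vectors in $\mathbb R^p$ and wish to predict the label of a new one. When $p$ is large, a long-standing remedy is to map the features at random into a space of low dimension and classify there; see Arriaga and Vempala (2006), Durrant and Kabán (2013) and the survey of Cannings (2021). One projection into very few dimensions usually discards most of the information about the label. Cannings and Samworth (2017) therefore draw $B_1$ groups of $B_2$ Haar projections into $\mathbb R^d$ and fit a base classifier after each. They keep the classifier with the lowest estimated error in each group, and predict class 1 when a proportion at least $\alpha$ of those kept do so.

Write $R$ for test error, $C_n^A$ for the base classifier fitted after the projection $A$, and $R_n^A$ for its estimated error. The main result of that paper, Theorem 3, bounds the excess risk of the ensemble, averaged over the projections, by

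$$
\frac{R(C_n^A)-R(C^{\rm Bayes})+2|\epsilon_n|-\epsilon_n^A+(1-\beta)^{B_2}}{\min(\alpha,1-\alpha)}\tag{1}
$$

for every $A$. Here $\epsilon_n^A=R(C_n^A)-R_n^A$, and $\epsilon_n$ is its mean over the selected projection. The number $\beta$ comes from their assumption 2, which requires a Haar projection to have estimated error within $|\epsilon_n|$ of the minimum with probability at least $\beta$. It may depend on the data and on $p$, so (1) does not tell us how many projections are needed. This was a recurring point in the published discussion of the paper.

Later work treats neighbouring procedures. Tian and Feng (2021) point out that the assumption may fail in high dimensions, and analyse axis-aligned projections under sparsity. Boutin and Coupkova (2021) study the best of many one-dimensional projections, with a sufficient number of projections that grows exponentially with the dimension. Reeve and Kabán (2021) obtain dimension-free fast rates for ensembles without selection. For linear boundaries their rates are minimax up to logarithmic factors, but $d$ must grow with $n$. Margin conditions also give dimension-free guarantees for other algorithms (Diakonikolas, Kane and Manurangsi, 2019; Chandrasekaran et al., 2024).

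Our results fall into three parts. First, we compare the ensemble with the best member of a group. When $\alpha$ is chosen on held-out data, the factor $1/\min(\alpha,1-\alpha)\ge2$ in (1) becomes one.

Second, we bound the probability that a Haar projection is good, with no condition on the distribution. This gives our main result, Theorem 3. Under a geometric margin condition with exponent $\gamma$, the term $(1-\beta)^{B_2}$ is replaced by a multiple of $\delta^\gamma$, where

$$
\prod_{j=1}^{p-d}\Bigl(1+\frac{\lambda_j}{\delta^2}\Bigr)=2B_2^{2/d}
$$

and the $\lambda_j$, which sum to one, describe the relative variances of the uninformative features. In particular $\delta^2\le d/(2\log B_2)$, whatever the value of $p$.

Third, we prove two lower bounds. The order $\delta^\gamma$ cannot be improved for any sequence $(\lambda_j)$, any universally consistent base classifier or any selection rule. Moreover, the rate that the ensemble attains with a histogram base classifier cannot be improved by any method. For $d\ge2$ it equals the minimax rate for a statistician who is told the relevant subspace.

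Section 2 concerns the vote and Section 3 the projections. Section 4 treats particular base classifiers, Section 5 contains the lower bounds, and Section 6 discusses what remains open. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\succeq$ for the positive semi-definite order. The letter $c$ denotes a universal constant that may change between appearances. Unless stated otherwise, constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and the parameters $\theta,K,\gamma,L$ of assumptions A and B below. They never depend on $n,p,B_1,B_2$ or $(\lambda_j)$. Classes of classifiers are taken to be measurably parametrised, and ties are broken measurably.

## 2. The ensemble and its voting threshold

Let $(X,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$, $n\ge3$, be independent with distribution $P$ on $\mathbb R^p\times\{0,1\}$. Put $\eta(x):=\mathbb P(Y=1\mid X=x)$ and $C^{\rm Bayes}:=1_{\{\eta\ge1/2\}}$. For an event $E$ determined by $X$, let $\mu(E):=\mathbb E\{|2\eta(X)-1|1_E\}$. The excess risk of a classifier $C$ is then

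$$
\mathcal E(C):=R(C)-R(C^{\rm Bayes})=\mu\{C(X)\ne C^{\rm Bayes}(X)\}.
$$

If $C$ is random then so is $\mathcal E(C)$, and $\mathbb E$ averages over both data and projections.

Fix $d<p$ and let $\mathcal A:=\{A\in\mathbb R^{d\times p}:AA^T=I_d\}$. For $A\in\mathcal A$, write $C^{A\text{-Bayes}}$ for the best classifier that depends on $x$ only through $Ax$. Let $\mathbf A_{b_1,b_2}$, for $b_1\le B_1$ and $b_2\le B_2$, be independent Haar elements of $\mathcal A$, independent of the data. Let $\mathbf A_{b_1}$ minimise $R_n^A$ within the $b_1$th group, and define

$$
\nu_n(x):=\frac1{B_1}\sum_{b_1=1}^{B_1}C_n^{\mathbf A_{b_1}}(x),\qquad C^{\rm RP}_\alpha(x):=1_{\{\nu_n(x)\ge\alpha\}},\qquad\alpha\in(0,1).
$$

For a general estimator $R_n^A$, we measure the cost of selection by

$$
\bar\epsilon_n:=\mathbb E\max_{b\le B_2}\bigl|R(C_n^{\mathbf A_{1,b}})-R_n^{\mathbf A_{1,b}}\bigr|.
$$

Cannings and Samworth (2017, Section 4) bound this quantity, independently of $p$, for linear discriminant and nearest neighbour classifiers.

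By *sample splitting* we mean that the data are divided into three parts, each of size at least $\lfloor n/3\rfloor$. The base classifiers are fitted on the first part, $R_n^A$ is the error rate on the second, and $\hat\alpha$ minimises the error rate of $C_\alpha^{\rm RP}$ on the third. In this setting we can exploit the noise condition of Tsybakov (2004).

*Assumption A.* There are $\theta\in[0,1]$ and $K\ge1$ such that $\mathbb P\{C(X)\ne C^{\rm Bayes}(X)\}\le K\mathcal E(C)^\theta$ for every classifier $C$.

Every distribution satisfies this with $\theta=0$ and $K=1$, where $0^0:=1$. Put $\kappa:=1/(2-\theta)$ and $\omega_n:=\{K\log(2B_2)/n\}^\kappa$.

**Theorem 1.** *Let $M_n:=\mathbb E\min_{b\le B_2}\mathcal E(C_n^{\mathbf A_{1,b}})$.*

*(a) For any estimator $R_n^A$ and fixed $\alpha$, we have $\mathbb E\,\mathcal E(C_\alpha^{\rm RP})\le(M_n+2\bar\epsilon_n)/\min(\alpha,1-\alpha)$.*

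*(b) With sample splitting, under assumption A,*

$$
\mathbb E\,\mathcal E(C_{\hat\alpha}^{\rm RP})\le M_n+c\bigl(M_n^{\theta/2}\omega_n^{1-\theta/2}+\omega_n\bigr).
$$

*For fixed $\alpha$, the right-hand side divided by $\min(\alpha,1-\alpha)$ bounds $\mathbb E\,\mathcal E(C_\alpha^{\rm RP})$.*

The constant one comes from a familiar rounding argument: the risk of the vote, averaged over a uniform threshold, equals the average risk of its members. It remains to bound $M_n$.

## 3. Finding good random projections

We compare the ensemble with an arbitrary $d$-dimensional rule. A *frame* is an orthogonal $p\times p$ matrix $O$. Write $A^*$ for its first $d$ rows and $OX=(Z,W)$, so that $Z=A^*X$ and $W\in\mathbb R^m$, where $m:=p-d$. For a Borel set $S\subseteq\mathbb R^d$, let

$$
C_*(x):=1_{\{A^*x\in S\}},\qquad\rho(z):=\operatorname{dist}(z,\partial S).
$$

Assumption 3 of Cannings and Samworth (2017), which follows from sufficient dimension reduction, allows these to be chosen with $\mathcal E(C_*)=0$.

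A *profile* is a vector $\lambda$ with $\lambda_1\ge\cdots\ge\lambda_m\ge0$ and $\sum_j\lambda_j=1$. For $u>0$ and $w\in\mathbb R^m$, define

$$
D(u):=\prod_{j=1}^m\Bigl(1+\frac{\lambda_j}{u^2}\Bigr),\qquad k(u):=\sum_{j=1}^m\frac{\lambda_j}{\lambda_j+u^2},\qquad\|w\|_u^2:=\frac1{k(u)}\sum_{j=1}^m\frac{w_j^2}{\lambda_j+u^2}.
$$

For the flat profile $\lambda_j=1/m$, each $\|\cdot\|_u$ is the Euclidean norm. In general, $\mathbb E\|W\|_u^2\le1$ whenever $\mathbb EW_j^2\le\lambda_j$ for all $j$. We measure the weight of points near the decision boundary by

$$
H(t):=\sup_{u>0}\mu\{\rho(Z)\le t(1+\|W\|_u)\}.
$$

The frame, the set $S$ and the profile appear only in the analysis. The classifier does not use them.

*Assumption B.* There are $\gamma>0$ and $L\ge1$ such that $H(t)\le Lt^\gamma$ for all $t>0$.

This is a geometric margin condition in the spirit of Steinwart and Scovel (2007). Our first proposition gives sufficient conditions for it. Those in part (a) are of the type used by Reeve and Kabán (2021) for half-spaces.

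**Proposition 1.** *Suppose that $\mu\{\rho(Z)\le t\}\le L_0t^{\gamma_0}$ for all $t>0$. Then assumption B holds in each of the following cases, with $L$ depending only on the constants displayed.*

*(a) The profile is flat, and either $\|W\|\le L_1$ and $\gamma=\gamma_0$, or $\mu(\|W\|>s)\le L_1s^{-\gamma_1}$ for all $s\ge1$ and $\gamma=\gamma_0\gamma_1/(\gamma_0+\gamma_1)$.*

*(b) $\eta(X)$ is a function of $Z$, $\mathbb E(|W_j|^q\mid Z)\le L_1\lambda_j^{q/2}$ for all $j$ and some $q>\max(\gamma_0,2)$, and $\gamma=\gamma_0$.*

For Haar-almost every $A$ the matrix $AA^{*T}$ is invertible, and

$$
(AA^{*T})^{-1}AX=Z+T_AW
$$

for a $d\times m$ matrix $T_A$. Observing $AX$ is thus the same as observing $Z$ with error $T_AW$. Let $C_*^A(x):=1_{\{(AA^{*T})^{-1}Ax\in S\}}$ and, for $h\ge0$,

$$
F_h(A):=\mu\{\rho(Z)\le h+\|T_AW\|\}.
$$

A segment that joins $S$ to its complement meets $\partial S$, so

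$$
\mathcal E(C^{A\text{-Bayes}})\le\mathcal E(C_*^A)\le\mathcal E(C_*)+F_0(A).\tag{2}
$$

For real $B\ge1$, let $\delta_B$ be the unique solution of

$$
D(\delta_B)=2B^{2/d}.\tag{3}
$$

Finally, let $\chi$ denote the length of a standard Gaussian vector in $\mathbb R^d$.

**Theorem 2.** *There is $c_d>0$, depending only on $d$, such that for every $P$, frame, set $S$ and profile, and all $h\ge0$ and $u>0$,*

$$
\mathbb P\bigl\{F_h(\mathbf A_{1,1})\le2\,\mathbb EH(h+3u\chi)\bigr\}\ge\beta(u):=c_dD(u)^{-d/2}.\tag{4}
$$

*Under assumption B, we also have $\mathbb E\min_{b\le B_2}F_h(\mathbf A_{1,b})\le c_*(h+\delta_{B_2})^\gamma$, where $c_*$ depends only on $d,\gamma$ and $L$.*

Since $D(u)\le\exp(u^{-2})$, we have $\beta(u)\ge c_d\exp\{-d/(2u^2)\}$ for every $p$. This is possible because a good projection need not be close to $A^*$. When $p$ is large it may be almost orthogonal to $A^*$, as long as it shrinks $W$ much more than it shrinks $Z$.

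The proof uses a Gaussian change of measure, a device familiar from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002) and from the study of Gaussian priors (van der Vaart and van Zanten, 2008). The matrix $T_A$ is standard in randomised linear algebra (Halko, Martinsson and Tropp, 2011). Exact laws of related principal angles are given by Absil, Edelman and Koev (2006) and Wang and Townsend (2026).

Now let $\mathbf A^\circ$ minimise $F_0$ within the first group, so that it is independent of the data, and put

$$
r_n:=\mathbb E\{R(C_n^{\mathbf A^\circ})-R(C_*^{\mathbf A^\circ})\}\le\mathbb E\{R(C_n^{\mathbf A^\circ})-R(C^{\mathbf A^\circ\text{-Bayes}})\}.
$$

The right-hand side is the excess risk of the base classifier in a $d$-dimensional problem. Our main result is the following.

**Theorem 3.** *Let the distribution, base classifier, frame, set $S$, profile and $B_1,B_2\in\mathbb N$ be arbitrary, and put*

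$$
\Gamma_n:=\mathcal E(C_*)+r_n+\inf_{u>0}\Bigl[2\,\mathbb EH(3u\chi)+\{1-\beta(u)\}^{B_2}\Bigr].
$$

*(a) For any estimator $R_n^A$ and fixed $\alpha$, we have $\mathbb E\,\mathcal E(C_\alpha^{\rm RP})\le(\Gamma_n+2\bar\epsilon_n)/\min(\alpha,1-\alpha)$.*

*(b) With sample splitting, under assumption A,*

$$
\mathbb E\,\mathcal E(C_{\hat\alpha}^{\rm RP})\le\Gamma_n+c\bigl(\Gamma_n^{\theta/2}\omega_n^{1-\theta/2}+\omega_n\bigr).
$$

*Under assumption B, both statements hold with the infimum replaced by $c_*\delta_{B_2}^\gamma$. If also $\mathcal E(C_*)=0$, then in the setting of (b),*

$$
\mathbb E\,R(C_{\hat\alpha}^{\rm RP})-R(C^{\rm Bayes})\le2r_n+2c_*\delta_{B_2}^\gamma+c\Bigl\{\frac{K\log(2B_2)}n\Bigr\}^{1/(2-\theta)}.\tag{5}
$$

Nothing is assumed about the law of the error estimates. The sum $\mathcal E(C_*)+r_n$ plays the part of the first term in (1). It refers to a projection that was actually drawn, because an arbitrary base classifier may behave well at $A^*$ and badly at almost every other projection.

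Equation (3) gives the following bounds, where $c',c''>0$ depend only on $d,a$ and $L_1$.

| Profile | Upper bound on $\delta_B$ |
|---|---|
| Arbitrary | $\{\log2+(2/d)\log B\}^{-1/2}$ |
| $\lambda_j\le L_1j^{-a}$, with $a>1$ | $c'\{\log(2B)\}^{-a/2}$ |
| $\lambda_j\le L_1e^{-aj}$, with $a>0$ | $c'\exp(-c''\sqrt{\log B})$ |
| At most $s$ non-zero entries | $[s\{(2B^{2/d})^{1/s}-1\}]^{-1/2}$ |

Indeed, in the four cases $\log D(u)$ is at most $u^{-2}$, $O(u^{-2/a})$, $O\{1+\log^2(1/u)\}$ and $s\log\{1+1/(su^2)\}$ respectively. None of these bounds involves $p$. Taking $s=m$ in the last row gives the rate $B^{-1/\{d(p-d)\}}$ for fixed $p$.

## 4. Particular base classifiers

We use sample splitting throughout this section.

### 4.1. Universally consistent classifiers

A base classifier is universally consistent if its expected risk converges to the Bayes risk for every distribution on $\mathbb R^d\times\{0,1\}$. An example is the $k$-nearest neighbour rule with $k\to\infty$ and $k/n\to0$ (Devroye, Györfi and Lugosi, 1996, Theorem 6.4).

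**Corollary 1.** *Let the base classifier be universally consistent, and fix $P$.*

*(a) If $B_2\to\infty$ and $\log B_2=o(n)$, then $\limsup_n\mathbb E\,R(C^{\rm RP}_{\hat\alpha})\le\inf_{A\in\mathcal A}R(C^{A\text{-Bayes}})$.*

*(b) If $B_2$ is fixed, assumption B holds and $\mathcal E(C_*)=0$, then $\limsup_n\mathbb E\,\mathcal E(C^{\rm RP}_{\hat\alpha})\le c_*\delta_{B_2}^\gamma$. For fixed $\alpha$, the bound is divided by $\min(\alpha,1-\alpha)$.*

Thus the ensemble is consistent under sufficient dimension reduction alone. Part (a) reflects a continuity property of the Bayes risk that goes back to Faragó and Györfi (1975).

### 4.2. Linear and quadratic boundaries

Let $\mathcal S$ be a class of subsets of $\mathbb R^d$ that has finite Vapnik–Chervonenkis dimension $V$ and is closed under invertible linear maps. Half-spaces and quadratic regions are examples.

**Corollary 2.** *Suppose that assumptions A and B hold with $S\in\mathcal S$, and let the base classifier minimise training error over $\mathcal S$. Then*

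$$
\mathbb E\,\mathcal E(C^{\rm RP}_{\hat\alpha})\lesssim\mathcal E(C_*)+\delta_{B_2}^\gamma+\Bigl\{\frac{V\log n+\log(2B_2)}n\Bigr\}^\kappa.
$$

If $\mathcal E(C_*)=0$ and $V$ is fixed, the choice $\log B_2\asymp n^{2/\{\gamma(2-\theta)+2\}}$ gives the rate $n^{-\gamma/\{\gamma(2-\theta)+2\}}$, uniformly in $p$. For a linear boundary, $d=1$ suffices.

### 4.3. Histograms

We now allow the boundary to have any shape. Fix $\theta$, $\gamma$, $K\ge2$ and $L\ge1$. Let $\mathcal P(\lambda)$ consist of the distributions that satisfy assumption A and for which, for some frame and some $S$, assumption B holds, $\mathcal E(C_*)=0$ and $\|Z\|\le2$ almost surely. Let $t_n\in(0,1)$ be the unique solution of

$$
n\,t^{\gamma(2-\theta)}=t^{-d}+\log D(t).\tag{6}
$$

For $J\in\mathbb N$, let $q_J$ act on each coordinate of a vector by clipping it to $[-2,2]$ and rounding down to the grid $\{-2+4i/J:0\le i\le J\}$. The *histogram base classifier* minimises training error over the rules $z\mapsto\varphi(q_J(Mz))$, where $M\in\mathbb R^{d\times d}$ and $\varphi$ is any labelling of the $(J+1)^d$ grid points.

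**Corollary 3.** *Use the histogram base classifier with $1/t_n\le J\le2/t_n$ and $D(t_n)^{d/2}\le B_2\le D(t_n)^d$. Then, for every $B_1$,*

$$
\sup_{P\in\mathcal P(\lambda)}\mathbb E\,\mathcal E(C^{\rm RP}_{\hat\alpha})\lesssim t_n^\gamma.
$$

*The same bound holds if $(J,B_2,\alpha)$ jointly minimise the error on the third part of the data, over $J=2^i$ and $B_2=2^{2^j}$ with $0\le i,j\le\lceil\log_2(dn)\rceil$.*

The second version requires no knowledge of $\lambda,\theta,K,\gamma$ or $L$.

## 5. Optimality

### 5.1. The number of projections

The term $\delta_{B_2}^\gamma$ can decrease slowly, and one might hope that a large vote would compensate. In the worst case it does not.

**Theorem 4.** *Let the base classifier be universally consistent, and fix $\lambda,B_1$ and $B_2$.*

*(a) For each $\alpha\in(0,1)$ there is $P\in\mathcal P(\lambda)$ such that, however one projection is selected from each group,*

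$$
\liminf_{n\to\infty}\mathbb E\,\mathcal E(C_\alpha^{\rm RP})\gtrsim\alpha^{2\gamma/d}\delta_{B_2}^\gamma.
$$

*(b) There is $P\in\mathcal P(\lambda)$ such that*

$$
\liminf_{n\to\infty}\mathbb E\,\mathcal E(\hat C_n)\gtrsim\delta_{B_1B_2}^\gamma\ge B_1^{-2\gamma/d}\delta_{B_2}^\gamma
$$

*whenever $\hat C_n(x)$ is a data-dependent function of the $B_1B_2$ labels $C_n^{\mathbf A_{b_1,b_2}}(x)$.*

By Corollary 1(b) and part (a), the worst-case limiting excess risk at a fixed threshold has exact order $\delta_{B_2}^\gamma$, uniformly in $p$, $\lambda$ and $B_1$. Part (b) covers data-driven thresholds and weighted votes. Its first bound is attained by placing all the projections in one group.

The theorem also explains the last term of (1). With sample splitting and $A=A^*$, the other terms in (1) tend to zero in expectation for the distribution in part (a). Hence, in expectation and for large $n$, $(1-\beta)^{B_2}$ is itself at least of order $\delta_{B_2}^\gamma$ there.

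### 5.2. The minimax risk

**Theorem 5.** *For all $n\ge3$, $p>d$ and profiles $\lambda$,*

$$
\inf_{\hat C_n}\sup_{P\in\mathcal P(\lambda)}\mathbb E\,\mathcal E(\hat C_n)\asymp t_n^\gamma,
$$

*where the infimum is over all, possibly randomised, classifiers based on the data.*

The ensemble in Corollary 3 is therefore minimax optimal with no logarithmic loss. When $d\ge2$, the inequality $\log D(t)\le t^{-2}$ gives

$$
t_n^\gamma\asymp n^{-\gamma/\{\gamma(2-\theta)+d\}}
$$

for every $p$ and $\lambda$. This has the form of the classical $d$-dimensional rate (Audibert and Tsybakov, 2007), and our proof shows that it remains a lower bound when $A^*$ is known. When $d=1$, the cost of finding the direction can dominate, and (6) determines when it does.

## 6. Discussion

The determinant $D$ governs both the number of projections that the ensemble needs and the statistical cost of not knowing the subspace. This is why choosing among Haar projections, which use no information about the features, can be minimax optimal.

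Freedom from $p$ rests on $L$ being bounded, which in effect limits the total variance of the uninformative features. Some such condition is necessary. If we take $W\sim N(0,I_m)$ and $u=1$ in the proof of Theorem 4, a projection is informative with probability at most $2^{-dm/2}$. The limiting excess risk at a fixed threshold then stays away from zero unless $B_2$ is exponential in $p$.

Several questions remain. We have not optimised the dependence of the constants on $d$, nor bounded $r_n$ at finite $n$ for nearest neighbour or discriminant classifiers. Our threshold uses a separate part of the data, whereas Cannings and Samworth (2017) reuse the training sample. Finally, Theorem 4 is a worst-case statement. It would be valuable to characterise the distributions for which voting does much better than its members, as their experiments suggest it often does.

## 7. Appendix

We first record some properties of $D$. Clearly $1+u^{-2}\le D(u)\le\exp(u^{-2})$. The derivative of $\log D(u)$ with respect to $\log u$ is $-2k(u)$, and $k$ is decreasing. Also

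$$
\frac1{D(u)}=\prod_j\Bigl(1-\frac{\lambda_j}{\lambda_j+u^2}\Bigr)\ge1-k(u),
$$

so $k(u)\ge1/2$ whenever $D(u)\ge2$. Integrating gives

$$
D(u)\ge D(eu)\exp\{2k(eu)\},\tag{7}
$$

$$
D(u)/D(v)\ge v/u\qquad\text{if }u\le v\text{ and }D(v)\ge2.\tag{8}
$$

We also need a version of the standard localisation bound for empirical risk minimisation (see Massart and Nédélec, 2006). A *chain* is a set of binary vectors that is totally ordered coordinatewise. In particular, a single vector is a chain.

**Lemma 1.** *Suppose that assumption A holds. Let $\mathcal C$ be a class of classifiers whose restriction to any $n$ points is a union of at most $N$ chains, and let $\hat C$ minimise the error over $\mathcal C$ on $n$ independent observations. Put $\omega:=\{K\log(2N)/n\}^\kappa$. Then, for each $C_0\in\mathcal C$,*

$$
\mathbb E\,\mathcal E(\hat C)\le\mathcal E(C_0)+c\{\mathcal E(C_0)^{\theta/2}\omega^{1-\theta/2}+\omega\}.
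$$

*In particular, $\mathbb E\,\mathcal E(\hat C)\le c\{\mathcal E(C_0)+\omega\}$.*

**Proof.** We may assume that $\omega\le1$. Put $\ell:=\log(2N)$ and $f_C(x,y):=(1-2y)\{C(x)-C^{\rm Bayes}(x)\}$, so that $\mathbb Ef_C=\mathcal E(C)$ and $\mathbb Ef_C^2\le K\mathcal E(C)^\theta$. For $v\ge\omega$, with suprema over $\{C\in\mathcal C:\mathcal E(C)\le v\}$, let

$$
\Delta(v):=\sup\Bigl|\frac1n\sum_if_C(X_i,Y_i)-\mathcal E(C)\Bigr|,\qquad U:=\sup\sum_if_C^2(X_i,Y_i).
$$

Let $\xi_i$ be independent random signs, and condition on the data. Within a chain, the sets $\{i:C(X_i)>C^{\rm Bayes}(X_i)\}$ are nested and have size at most $U$. The same holds with the inequality reversed. Hence each of $\sup|\sum_i\xi_if_C|$ and $\sup|\sum_i\xi_if_C^2|$ is at most twice the largest absolute value reached by $2N$ simple random walks of at most $U$ steps. By Hoeffding's maximal inequality, this largest value exceeds $x$ with probability at most $4Ne^{-x^2/(2U)}$. Both suprema therefore have conditional $L_4$ norm at most $c\sqrt{\ell U}$.

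Symmetrisation now yields

$$
\|U\|_{L_2}\le nKv^\theta+c(\ell\|U\|_{L_2})^{1/2},\qquad n\|\Delta(v)\|_{L_4}\le c(\ell\|U\|_{L_2})^{1/2}.
$$

The first inequality gives $\|U\|_{L_2}\le c(nKv^\theta+\ell)$. Since $\ell/n\le\omega\le v$, the second then gives

$$
\|\Delta(v)\|_{L_4}\le cv^{\theta/2}\omega^{1-\theta/2}.\tag{9}
$$

Let $v_0:=\max\{\mathcal E(C_0),\omega\}$ and $\zeta:=\mathcal E(\hat C)-\mathcal E(C_0)$. By the definition of $\hat C$, we have $\zeta\le2\Delta(v)$ whenever $v\ge\max\{v_0,\mathcal E(\hat C)\}$. The event $\{\mathcal E(\hat C)\le2v_0\}$ thus contributes at most $cv_0^{\theta/2}\omega^{1-\theta/2}$ to $\mathbb E\zeta$.

For $j\ge1$, on the event $\{2^jv_0<\mathcal E(\hat C)\le2^{j+1}v_0\}$ we have $\zeta\ge2^{j-1}v_0$, and so

$$
\zeta\le\{2\Delta(2^{j+1}v_0)\}^4/(2^{j-1}v_0)^3.
$$

By (9), this event contributes at most $c(2^jv_0)^{2\theta-3}\omega^{4-2\theta}\le c2^{-j}\omega$. Summing over $j$ proves the first claim. The second follows from $x^{\theta/2}\omega^{1-\theta/2}\le x+\omega$. $\square$

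**Proof of Theorem 1.** Let $\bar{\mathcal E}:=B_1^{-1}\sum_{b_1}\mathcal E(C_n^{\mathbf A_{b_1}})$. As in Theorem 2 of Cannings and Samworth (2017), the inequalities $1_{\{\nu_n\ge\alpha\}}\le\nu_n/\alpha$ and $1_{\{\nu_n<\alpha\}}\le(1-\nu_n)/(1-\alpha)$ give

$$
\mathcal E(C^{\rm RP}_\alpha)\le\bar{\mathcal E}/\min(\alpha,1-\alpha).\tag{10}
$$

The risk of a selected classifier exceeds the smallest risk in its group by at most twice the largest estimation error in that group. Hence $\mathbb E\bar{\mathcal E}\le M_n+2\bar\epsilon_n$, which proves (a).

For (b), let $\Psi(x):=x+c(x^{\theta/2}\omega_n^{1-\theta/2}+\omega_n)$, which is increasing and concave. Condition on the projections and the first part of the data, and apply Lemma 1 to the second part with $N=B_2$. Since $\lfloor n/3\rfloor\ge n/5$, Jensen's inequality gives $\mathbb E\bar{\mathcal E}\le\Psi(M_n)$ for suitable $c$. With (10), this proves the claim for fixed $\alpha$.

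Next, $R(C)=\mathbb E[\eta(X)+\{1-2\eta(X)\}C(X)]$ is affine in $C$, and $\int_0^1C_\alpha^{\rm RP}(x)\,d\alpha=\nu_n(x)$. Therefore

$$
\min_\alpha\mathcal E(C_\alpha^{\rm RP})\le\int_0^1\mathcal E(C_\alpha^{\rm RP})\,d\alpha=\bar{\mathcal E}.\tag{11}
$$

The classifiers $C_\alpha^{\rm RP}$ form one chain and are independent of the third part of the data. A second application of Lemma 1 and Jensen's inequality gives $\mathbb E\,\mathcal E(C^{\rm RP}_{\hat\alpha})\le\Psi(\Psi(M_n))$. As $\Psi(x)\le c(x+\omega_n)$, this has the stated form after enlarging $c$. $\square$

**Proof of Proposition 1.** It suffices to consider $t\le1$. The bounded case of (a) is immediate. In the other case, $H(t)\le L_0(2ts)^{\gamma_0}+L_1s^{-\gamma_1}$ for $s\ge1$, and we take $s=t^{-\gamma_0/(\gamma_0+\gamma_1)}$.

In (b), $\|W\|_u^2$ is almost surely a convex combination of the $W_j^2/\lambda_j$ with $\lambda_j>0$. Jensen's inequality gives $\mathbb E(\|W\|_u^q\mid Z)\le L_1$, and so

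$$
\mathbb P\{\rho(Z)\le t(1+\|W\|_u)\mid Z\}\le2^q(1+L_1)\{t/\rho(Z)\}^q.
$$

Splitting into the events $\{\rho(Z)\le t\}$ and $\{2^jt<\rho(Z)\le2^{j+1}t\}$, we obtain

$$
H(t)\le L_0t^{\gamma_0}\Bigl\{1+2^q(1+L_1)\sum_{j\ge0}2^{-jq+(j+1)\gamma_0}\Bigr\}.
$$

The series converges because $q>\gamma_0$. $\square$

**Proof of Theorem 2.** Haar measure is invariant under orthogonal changes of coordinates, so we may take $O=I_p$. Let $G=(G_1,G_2)$ have independent standard normal entries, where $G_1$ is $d\times d$ and $G_2$ is $d\times m$. Then $A=(GG^T)^{-1/2}G$ has Haar distribution, and $T_A=G_1^{-1}G_2$.

The Wishart matrix $\mathbf V:=G_1G_1^T$ has density proportional to $\det(v)^{-1/2}e^{-\operatorname{tr}(v)/2}$ on the positive definite cone. Translating the variable of integration shows that, for any $M\succeq0$,

$$
\mathbb P(\mathbf V\succeq M)=e^{-\operatorname{tr}(M)/2}\,\mathbb E\Bigl[\Bigl\{\frac{\det\mathbf V}{\det(\mathbf V+M)}\Bigr\}^{1/2}\Bigr].\tag{12}
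$$

Put $c_d:=\mathbb P(\mathbf V\succeq I_d)/2$, $v:=eu$ and $k:=k(v)$. On $\{\mathbf V\succeq I_d\}$ we have $\det(\mathbf V+kI_d)\le e^{dk}\det\mathbf V$. Thus

$$
\mathbb P(\mathbf V\succeq kI_d)\ge2c_de^{-dk}.\tag{13}
$$

On the event in (13), $\|T_Aw\|^2=w^TG_2^T\mathbf V^{-1}G_2w\le\|G_2w\|^2/k$ for all $w$. Consequently, on this event,

$$
F_h(A)\le\Phi(G_2):=\mu\{\rho(Z)\le h+k^{-1/2}\|G_2W\|\}.
$$

Let $\tilde{\mathbb P}$ be the law under which the entries of $G_2$ are independent and centred normal, with variance $v^2/(\lambda_j+v^2)$ in column $j$. Its density with respect to the original law is

$$
D(v)^{d/2}\exp\Bigl\{-\frac1{2v^2}\sum_{i,j}\lambda_j(G_2)_{ij}^2\Bigr\}\le D(v)^{d/2}.
$$

Under $\tilde{\mathbb P}$, for each fixed $w$, the variable $k^{-1/2}\|G_2w\|$ has the law of $v\chi\|w\|_v$. Since $h+v\chi\|w\|_v\le(h+3u\chi)(1+\|w\|_v)$, Fubini's theorem gives $\tilde{\mathbb E}\Phi(G_2)\le\mathbb EH(h+3u\chi)$.

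By Markov's inequality, the event $\{\Phi(G_2)\le2\,\mathbb EH(h+3u\chi)\}$ has $\tilde{\mathbb P}$-probability at least $1/2$. Its original probability is therefore at least $D(v)^{-d/2}/2$. As $G_1$ and $G_2$ are independent, (13) and (7) show that the probability in (4) is at least

$$
c_d\{D(v)e^{2k(v)}\}^{-d/2}\ge c_dD(u)^{-d/2}.
$$

Now suppose that assumption B holds. Then $2\,\mathbb EH(h+3u\chi)\le c_1(h+u)^\gamma$, where $c_1:=2L\,\mathbb E(1+3\chi)^\gamma\ge1$. Write $\delta:=\delta_{B_2}$ and $F:=\min_bF_h(\mathbf A_{1,b})$. For $\delta\le u\le1$ we have $D(u)\ge2$, so (3), (4) and (8) give

$$
\mathbb P\{F>c_1(h+u)^\gamma\}\le e^{-B_2\beta(u)}\le\exp\bigl[-c_d\{u/(2\delta)\}^{d/2}\bigr].
$$

For $u>1$ the probability is zero, because $F\le1$. Taking $u=2^j\delta$, we conclude that

$$
\mathbb EF\le c_1(h+\delta)^\gamma\Bigl\{1+\sum_{j\ge0}2^{(j+1)\gamma}\exp(-c_d2^{(j-1)d/2})\Bigr\}.\qquad\square
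$$

**Proof of Theorem 3.** By (2),

$$
M_n\le\mathbb E\,\mathcal E(C_n^{\mathbf A^\circ})\le r_n+\mathcal E(C_*)+\mathbb EF_0(\mathbf A^\circ).
$$

Since $F_0\le1$, inequality (4) bounds the last term by $2\,\mathbb EH(3u\chi)+\{1-\beta(u)\}^{B_2}$ for every $u$. Under assumption B, Theorem 2 also bounds it by $c_*\delta_{B_2}^\gamma$. Parts (a) and (b) now follow from Theorem 1. For (5), we use $x^{\theta/2}\omega_n^{1-\theta/2}\le\sqrt{x\omega_n}+\omega_n$ and $c\sqrt{x\omega_n}\le x+c^2\omega_n/4$. $\square$

**Proof of Corollary 1.** For fixed $B_2$, universal consistency and dominated convergence give $\limsup_nr_n\le0$. Part (b) follows from Theorem 1(b), with $\theta=0$, and the bound on $M_n$ above.

For (a), fix $A^*$ and $\varepsilon>0$. By regularity of the law of $Z$, there is a finite union of balls $S$ with $\mathbb P(Z\in\partial S)=0$ and $R(C_*)\le R(C^{A^*\text{-Bayes}})+\varepsilon$. For the flat profile, $H(t)\to0$ as $t\to0$. Choosing first $u$ small and then $B$ large in (4), we find a fixed $B$ with $\mathbb E\min_{b\le B}F_0(\mathbf A_{1,b})\le\varepsilon$. Since $M_n$ is non-increasing in $B_2$, it follows that $\limsup_nM_n\le\mathcal E(C^{A^*\text{-Bayes}})+2\varepsilon$. Theorem 1(b) completes the proof, because $\omega_n\to0$. $\square$

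**Proof of Corollary 2.** Conditionally on $\mathbf A^\circ$, the class over which the base classifier minimises contains $C_*^{\mathbf A^\circ}$. By Sauer's lemma it has at most $(n+1)^V$ restrictions to $n$ points. Lemma 1, (2) and Theorem 2 give

$$
M_n\lesssim\mathcal E(C_*)+\delta_{B_2}^\gamma+\{(1+V\log n)/n\}^\kappa,
$$

and we apply Theorem 1(b). $\square$

**Proof of Corollary 3.** Write $t=t_n$. By (6) and $\log D(t)\le t^{-2}$, we have $\log n\lesssim1+\log(1/t)\lesssim t^{-d}$.

On $n$ points, each coordinate of $q_J(Mz)$ is determined by $nJ$ affine inequalities in the corresponding row of $M$. By Sauer's lemma these have at most $(nJ+1)^{d+1}$ patterns. The histogram class therefore has at most $N=2^{(J+1)^d}(nJ+1)^{d(d+1)}$ restrictions, and $\log(2N)\lesssim t^{-d}$.

Put $h:=4\sqrt d/J$. Since $Z\in[-2,2]^d$,

$$
\|q_J(Z+T_AW)-Z\|\le h+\|T_AW\|.
$$

The histogram rule with $M=(AA^{*T})^{-1}$ and $\varphi=1_S$ thus has excess risk at most $F_h(A)$. Apply Lemma 1 conditionally on the projection that minimises $F_h$ in the first group. As $\delta_{B_2}\le t$, Theorem 2 gives

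$$
M_n\lesssim t^\gamma+(t^{-d}/n)^\kappa\lesssim t^\gamma.
$$

Also $D(t)\ge2$, so $\omega_n\lesssim\{\log D(t)/n\}^\kappa\le t^\gamma$. The first claim follows from Theorem 1(b).

By (6), $1/t\le n$ and $\log D(t)\le n$, so the stated grid contains a pair $(J,B_2)$ in the required ranges. For that pair, (11) gives $\mathbb E\min_\alpha\mathcal E(C^{\rm RP}_\alpha)\lesssim t^\gamma$. All the candidates together form $O\{\log^2(dn)\}$ chains. By Lemma 1, choosing among them costs a constant factor and an additive term of order at most $(\log n/n)^\kappa\lesssim t^\gamma$. $\square$

**Proof of Theorem 4.** Take $O=I_p$, fix $u\in(0,2]$, and put $h:=u/8$ and $\Lambda:=\operatorname{diag}(\lambda)$. Define $P$ as follows.

- With probability $1-\varepsilon$, let $Z$ be a fixed vector of length 2, and let $W=0$ and $Y=0$.
- With probability $\varepsilon$, let $Z$ be uniform on $\{\|z\|\le h\}\cup\{2h\le\|z\|\le4h\}$, let $W\sim N(0,\Lambda)$ independently, and let $Y=1_{\{\|Z\|\le h\}}$.

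The Bayes risk is zero, so assumption A holds. With $S:=\{\|z\|\le3h/2\}$ we have $\mathcal E(C_*)=0$. Moreover $\rho(Z)>1$ in the first component and $\rho(Z)\ge h/2$ in the second. For $t<1$, Markov's inequality gives

$$
H(t)\le\varepsilon(2t/h)^\gamma\sup_{v>0}\mathbb E(1+\|W'\|_v)^\gamma,\qquad W'\sim N(0,\Lambda).
$$

The supremum is bounded in terms of $\gamma$ alone, because $\|W'\|_v^2$ is a convex combination of $\chi_1^2$ variables. We may therefore choose $\varepsilon\le1/2$ with $\varepsilon\asymp u^\gamma$ and $P\in\mathcal P(\lambda)$. Then $\pi_1:=\mathbb P(Y=1)=\varepsilon/(1+4^d-2^d)\asymp u^\gamma$.

Call $A$ *informative* if $\Sigma_A:=T_A\Lambda T_A^T\preceq u^2I_d$. In the notation of the proof of Theorem 2, this means that $\mathbf V\succeq u^{-2}G_2\Lambda G_2^T$. The expectation in (12) is at most one, so

$$
\mathbb P(\mathbf A_{1,1}\text{ is informative})\le\mathbb E\exp\Bigl\{-\frac{\operatorname{tr}(G_2\Lambda G_2^T)}{2u^2}\Bigr\}=D(u)^{-d/2}.\tag{14}
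$$

Suppose that $A$ is not informative. Then $\Sigma_A\succeq u^2aa^T$ for a unit eigenvector $a$. Let $Q:=\mathbb P(Z\in\cdot\,,Y=1)$. The translates of the ball $\{\|z\|\le h\}$ by $\pm3ha$ are disjoint and lie in the shell $\{2h\le\|z\|\le4h\}$. Also, as measures on the line,

$$
N(3h,u^2)+N(-3h,u^2)\ge2e^{-9/128}N(0,u^2)\ge\tfrac32N(0,u^2).
$$

Writing $N(0,\Sigma_A)=N(0,u^2aa^T)*N(0,\Sigma_A-u^2aa^T)$, we deduce that

$$
\begin{aligned}
\mathbb P(Z+T_AW\in\cdot\,,Y=0)&\ge\{Q(\cdot-3ha)+Q(\cdot+3ha)\}*N(0,\Sigma_A)\\
&\ge\tfrac32\,Q*N(0,\Sigma_A)=\tfrac32\,\mathbb P(Z+T_AW\in\cdot\,,Y=1).
\end{aligned}
$$

Hence $\mathbb P(Y=1\mid AX)\le2/5$ almost surely. Universal consistency now implies that

$$
\mathbb P\{C_n^A(X)=1\}\le5\,\mathbb E\{R(C_n^A)-R(C^{A\text{-Bayes}})\}\to0.
$$

By dominated convergence, with probability tending to one, all the uninformative projections among the $B_1B_2$ drawn assign $X$ to class 0.

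For (a), take $u=\delta_{B_2/\alpha}$, which is at most $(\log2)^{-1/2}<2$. By (14) and Markov's inequality, the probability that at least $\alpha B_1$ groups contain an informative projection is at most $B_2D(u)^{-d/2}/\alpha=2^{-d/2}$. This event is independent of $(X,Y)$. Outside it, and outside an event of vanishing probability, $\nu_n(X)<\alpha$. Thus

$$
\liminf_n\mathbb E\,\mathcal E(C_\alpha^{\rm RP})\ge(1-2^{-d/2})\pi_1.
$$

Finally, $u\ge\alpha^{2/d}\delta_{B_2}$ by (8).

For (b), take $u=\delta_{B_1B_2}$. With probability at least $1-2^{-d/2}$, no projection is informative. In that case, outside an event of vanishing probability, $\hat C_n(X)$ equals the value that $\hat C_n$ assigns to the zero vector of labels. This value is independent of $Y$, so it is wrong with probability at least $\min(\pi_1,1-\pi_1)=\pi_1$. The last inequality of (b) follows from (8). $\square$

For Theorem 5 we need a large set of points that can be labelled arbitrarily with a margin. The second construction below stores labels in the digits of a real parameter, as in the classical proof that the signs of sinusoids have infinite Vapnik–Chervonenkis dimension.

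**Lemma 2.** *Let $t\in(0,1]$. There are distinct $x_0,x_1,\ldots,x_N\in\mathbb R^p$ of length at most 2, with $N\gtrsim t^{-d}+\log D(t)$, that have the following property. For each $\sigma\in\{0,1\}^N$ there are a frame $O$ and a set $S$ such that, writing $Ox_i=(z_i,w_i)$, for all $u>0$,*

$$
z_0\notin S,\qquad\rho(z_0)\ge1+\|w_0\|_u,
$$

$$
1_S(z_i)=\sigma_i,\qquad\rho(z_i)\ge\frac t{96\sqrt d}(1+\|w_i\|_u)\qquad(1\le i\le N).
$$

**Proof.** We give two constructions and use the larger.

*First construction.* Take $O=I_p$, all $w_i=0$ and $z_0=(-2,0,\ldots,0)$. Let $z_1,\ldots,z_N$ be the points of $(t/\sqrt d)\mathbb Z^d$ in $[0,1/\sqrt d]^d$, so that $N\ge t^{-d}$. Let $S$ be the union of the closed balls of radius $t/(3\sqrt d)$ about those $z_i$ with $\sigma_i=1$. The required properties are immediate.

*Second construction.* Let $r:=\lfloor k(t)/2\rfloor$. At most $2k(t)<4(r+1)$ indices have $\lambda_j\ge t^2$. The other indices contribute at most $2k(t)$ to $\log D(t)$, because $\log(1+x)\le2x/(1+x)$ on $[0,1]$. Each single index contributes at most $\log(1+t^{-2})\le2/t$. If $r\le1$, it follows that $\log D(t)\le22/t$ and the first construction suffices. Suppose then that $r\ge2$. Since the $\lambda_j$ decrease and $4r+2\le10(r-1)$,

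$$
\log D(t)\le\frac2t+10\sum_{j=2}^r\log\Bigl(1+\frac{\lambda_j}{t^2}\Bigr)+4(r+1).\tag{15}
$$

Put $s_j^2:=\sum_i\min(\lambda_i,\lambda_j)$. Then $s_1=1$ and $j\lambda_j\le s_j^2\le1$. For $j\le r$,

$$
s_j^2\ge\sum_{i>r}\lambda_i\ge t^2\{k(t)-r\}\ge t^2r.
$$

Moreover $\lambda_i(\lambda_j+u^2)/(\lambda_i+u^2)\ge\min(\lambda_i,\lambda_j)$, so $(\lambda_j+u^2)k(u)\ge s_j^2$. Hence, for all $u>0$ and $j\le r$,

$$
\|w\|_u\le\|w\|/s_j\quad\text{if $w$ is supported on its first $j$ coordinates.}\tag{16}
$$

For $2\le j\le r$, let $N_j\ge1$ be the largest integer with $4^{N_j-1}\le s_j/(t\sqrt r)$, and put $N:=\sum_jN_j\ge r-1$. Then $\lambda_j/t^2\le(r/j)16^{N_j}$, so

$$
\sum_{j=2}^r\log(1+\lambda_j/t^2)\le\sum_{j=2}^r\log(r/j)+N\log17\le r+3N.
$$

By (15), $\log D(t)\le2/t+62N$. The larger of the two constructions will therefore have the required size.

Let $e_j$ denote the standard basis vectors of $\mathbb R^p$. Our points are $x_0:=-2e_1$ and

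$$
x_{j,l}:=4^{l-N_j}s_je_j,\qquad2\le j\le r,\quad1\le l\le N_j.
$$

Given labels $\sigma_{j,l}$, set $\sigma_{j,l}:=0$ for $l>N_j$, and define

$$
y_j:=\sum_{l\ge1}(1+\sigma_{j,l})4^{-l},\qquad a_j:=\frac{t\,4^{N_j-1}y_j}{4s_j}\le\frac1{4\sqrt r}.
$$

Choose $a_1\ge\sqrt{15}/4$ so that $a:=\sum_{j\le r}a_je_j$ is a unit vector. Let the first row of $A^*$ be $a^T$, and let its other rows be orthogonal to $e_1,\ldots,e_r$. This is possible because $r\le m$. Complete the frame by applying the Gram–Schmidt process to the vectors $(I_p-aa^T)e_j$, $j=1,\ldots,r$, in that order, omitting zero vectors and extending arbitrarily.

The $W$-part of $e_j$ is then supported on its first $j$ coordinates. By (16),

$$
\|w_{j,l}\|_u\le1,\qquad\|w_0\|_u\le2(1-a_1^2)^{1/2}\le1/2.
$$

Let $S$ consist of those $z$ whose first coordinate $z^{(1)}$ is non-negative and for which $4z^{(1)}/t$ has fractional part at least $1/2$. We have $4a^Tx_{j,l}/t=4^{l-1}y_j$. The fractional part of this number lies in $[1/3,5/12]$ if $\sigma_{j,l}=0$, and in $[7/12,2/3]$ if $\sigma_{j,l}=1$. Thus the labels are correct and $\rho(z_{j,l})\ge t/48$. Finally, $z_0\notin S$ and $\rho(z_0)\ge2a_1>3/2$. $\square$

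**Proof of Theorem 5.** The upper bound is Corollary 3. For the lower bound we use Assouad's method. Take the points of Lemma 2 with $t=t_n$, and put

$$
\tau:=\frac{t_n}{96\sqrt d},\qquad\varepsilon:=\min\Bigl\{\tau^\gamma,\Bigl(\frac N{2n}\Bigr)^\kappa\Bigr\}.
$$

By (6), $\varepsilon\gtrsim t_n^\gamma$. Under $P_\sigma$, give mass $1-\varepsilon^\theta$ to $x_0$, with $\eta(x_0)=0$. Give mass $\varepsilon^\theta/N$ to each other $x_i$, with $2\eta(x_i)-1=(2\sigma_i-1)\varepsilon^{1-\theta}$.

We check that $P_\sigma\in\mathcal P(\lambda)$. For the frame and set of Lemma 2, we have $\mathcal E(C_*)=0$ and $\|Z\|\le2$. For $s<1$ we have $H(s)\le\varepsilon1_{\{s\ge\tau\}}\le s^\gamma$, which gives assumption B. Suppose that $C$ disagrees with the Bayes classifier on mass $b$ among $x_1,\ldots,x_N$ and on mass $b'$ at $x_0$. Then $\mathcal E(C)=b\varepsilon^{1-\theta}+b'$ and $b\le\varepsilon^\theta$, so

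$$
b+b'\le(b\varepsilon^{1-\theta})^\theta+(b')^\theta\le2\mathcal E(C)^\theta.
$$

This gives assumption A.

If $\sigma$ and $\sigma'$ differ in one coordinate, the Hellinger affinity of $P_\sigma$ and $P_{\sigma'}$ is

$$
1-\frac{\varepsilon^\theta}N\Bigl(1-\sqrt{1-\varepsilon^{2-2\theta}}\Bigr)\ge1-\frac{\varepsilon^{2-\theta}}N\ge1-\frac1{2n}.
$$

The affinity of their $n$-fold products is therefore at least $1/2$. By the Cauchy–Schwarz inequality, $\int\min(dP_\sigma^n,dP_{\sigma'}^n)\ge1/8$. For uniformly distributed $\sigma$, any classifier thus mislabels each $x_i$, $i\ge1$, with probability at least $1/16$. Each such mistake adds $\varepsilon/N$ to the excess risk, so

$$
\sup_\sigma\mathbb E\,\mathcal E(\hat C_n)\ge\varepsilon/16\gtrsim t_n^\gamma.
$$

When $d\ge2$, the first construction in Lemma 2 suffices. It uses a single frame, so the bound then holds even if $A^*$ is known. $\square$
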